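\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Blind identification of single-server queues and tandem lines\\ based on the unmarked departure process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what can be learned about a queueing system when only its departure times are observed. For a single-server station with an unknown stationary arrival process, subject only to regularity conditions, the departures determine both the service time distribution and the entire law of the arrivals. This holds for every service law whose support reaches down to zero, apart from the exponential laws, where it is false, and a small explicit class that we leave open. We then consider tandem lines with smooth positive densities. The stream leaving the last station determines the interarrival law, the number of stations, their order and all service laws, up to exactly two ambiguities: Burke's output theorem and Weber's interchange of adjacent exponential servers. In particular we obtain a converse of Weber's theorem. As a statistical consequence, we prove nonparametric posterior consistency for the whole line.
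\end{abstract}

\section{Introduction}\label{intro}

A production line or a transmission path is often visible only at its exit, and one would like to infer its inner workings from the stream of departing customers. \citet{RW} treat the $M/G/1$ queue as such a black box and develop Bayesian nonparametric procedures based on departure times marked with queue lengths. They introduce the marks on the ground that the stationary departure stream is Poisson and hence uninformative. For exponential service this is the theorem of \citet{Burke}, but it fails for all other service laws \citep{Finch}. Indeed, \citet{Kovalenko} reconstructs a non-exponential $M/G/1$ queue from its output, \citet{Ivnitskii} treats $GI/M/1$, and \citet{KL} treat $GI/G/\infty$; see \citet{Daley} for a survey. Posterior computation for a parametric $M/G/1$ model from interdeparture times is studied by \citet{SN}. All these works concern one station and rely on a Poisson or renewal model for the arrivals. An observer at the exit is poorly placed to check that assumption, and it typically fails as soon as the customers come from another queue. Work on networks has accordingly used richer data. \citet{SJ} use incomplete traces of internal events, and \citet{EW} use arrivals and departures of infinite-server networks. Recently \citet{GM} identified Jackson networks, whose service laws are exponential, from entry and exit records.

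We show that neither marks nor a model for the arrivals are needed. By Theorem \ref{single}, the departures from a single-server station determine both the service law and the law of the arrival process. The latter need not be renewal, Markovian or mixing. This is a blind deconvolution problem, and its linear analogue is not identifiable, since an independent delay can always be attributed to the input. Identifiability here comes from the interaction between customers. Theorem \ref{line} then solves the identification problem for tandem lines in a class of smooth laws that is weakly dense in the set of all service laws. Two lines have the same output if and only if they are related by Burke's theorem and by the interchangeability of exponential servers discovered by \citet{Weber}. Thus one sequence of departure times reveals every station of a line without exponential stations, however far from the exit it lies. We are not aware of earlier results of either kind.

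The proofs rest on nearly simultaneous departures. A run of them certifies that customers were waiting, so it serves as a substitute for the marks of \citet{RW}. Long runs determine the service law up to an exponential tilt, and three consecutive departures remove the tilt. Six consecutive departures determine the block of exponential stations at the end of a line. The boundary condition satisfied by an exponential server is a continuous analogue of the one familiar from the exclusion process, cf.\ \citet{Schuetz} and \citet{DW}. We exploit its failure for other servers.

Section \ref{model} introduces the model and the assumptions. Section \ref{station} deals with one station and Section \ref{tandem} with tandem lines. Section \ref{inference} proves posterior consistency.

\section{Description of the model and statistical assumptions}\label{model}

A station has one server, unlimited waiting room and the FIFO discipline. Customer $n\in\Z$ arrives at time $U_n$, where $U_0=0$. The interarrival times $A_n=U_n-U_{n-1}$ are positive, integrable, stationary and ergodic. The service times $S_n$ are i.i.d.\ with a law $G$ on $(0,\infty)$ and are independent of the arrivals. We write $G(x)=G((0,x])$. The departure times satisfy
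\[
T_n=(U_n\vee T_{n-1})+S_n .
\]
We always assume stability, $\E S_0<\E A_0$. By \citet{Loynes} there is a unique solution with stationary sojourn times $T_n-U_n$, the increasing limit of systems opened empty in the remote past. The interdeparture times $D_n=T_n-T_{n-1}$ are then stationary and ergodic with mean $\E A_0$. Our observation scheme is
\begin{equation}\label{O}
\textsf{only the interdeparture times } D_1,D_2,\dots \textsf{ are recorded.}\tag{O}
\end{equation}
By ergodicity, one infinite record determines the law of $(D_n)$. The question is what this law determines.

Throughout, \emph{smooth} means $C^\infty$ up to the boundary, and $C_n=\{t\in\R^n:0\le t_1\le\dots\le t_n\}$. Densities on $[0,\infty)$ are extended by zero to the negative axis. Put $\cF_k=\sigma(A_j:j\le k)$. We call the arrival process \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] For every $n$, the law of $(A_1,\dots,A_n)$ given $\cF_0$ has a smooth density $f_n$ on $[0,\infty)^n$. For every multi-index $\alpha$ and every $L$,
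\[
\E\sup\{|\partial^\alpha f_n(x)|:\ x_1\ge0,\ 0\le x_2,\dots,x_n\le L\}<\infty .
\]
\item[(R2)] $\E f_3(0)>0$.
\item[(R3)] For all $\delta,L>0$, $\ \liminf_n\bP(U_n\le\delta n)^{1/n}>0$ and $\lim_n\bP(U_n\le L)^{1/n}=0$.
\end{itemize}

\begin{example}
A renewal process is regular if its density is smooth, positive at $0$, and bounded together with each derivative. Another regular process is $A_n=E_n/\xi_n$, where the $E_n$ are i.i.d.\ exponential and $(\xi_n)$ is any independent stationary ergodic sequence in a compact subinterval of $(0,\infty)$. So the arrival rate may fluctuate in an unknown way with arbitrarily long memory.
\end{example}

For tandem lines we use the class $\cG$ of laws with finite mean and a density $g$ such that
\begin{itemize}
\item $g$ is smooth and strictly positive on $[0,\infty)$, and bounded together with each derivative;
\item $\log g$ is either affine or has a nonzero derivative of some order $\ge2$ at $0$.
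\end{itemize}
The second condition is automatic for real analytic $g$. In particular $\cG$ contains all phase-type laws with $g(0)>0$, and these are weakly dense.

It is convenient to look at a station from a departure time. An \emph{input} is a random sequence $0=a_0\le a_1\le a_2\le\cdots$ independent of $S_1,S_2,\dots$. Here $a_n=0$ means that customer $n$ is already present. The \emph{output} is given by $d_0=0$ and $d_n=(a_n\vee d_{n-1})+S_n$. If $G$ has a density $g$, then $(d_1,\dots,d_n)$ has the density
\begin{equation}\label{density}
p(t)=\E\prod_{i=1}^n g\big(t_i-(a_i\vee t_{i-1})\big),\qquad t\in C_n,\quad t_0=0.
\end{equation}
We call an input \emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(I1)] For $0\le k<n$, the measure $\bP(a_k=0<a_{k+1},\,(a_{k+1},\dots,a_n)\in\cdot\,)$ has a smooth density on $C_{n-k}$.
\item[(I2)] $\liminf_n\bP(a_n=0)^{1/n}>0$, and $\lim_n\bP(a_k>0,\,a_n\le L)^{1/n}=0$ for all $k$ and $L$.
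\end{itemize}
Let $q_2$ and $q_3$ be the values at the origin of the densities in (I1) for $(k,n)=(1,3)$ and $(k,n)=(0,3)$, respectively. The saturated input $a\equiv0$ is admissible, and its output is the renewal process with law $G$. A stationary station has the input $a_n=(U_n-T_0)^+$ and the output $d_n=T_n-T_0$.

\begin{lemma}\label{regular}
Let the arrival process be regular.
\begin{itemize}
\item[(i)] The input $(U_n-T_0)^+$ is admissible. Condition (I1) also holds if $T_0$ is replaced by the time at which customer $0$ leaves a later station in tandem.
\item[(ii)] If $0\in\supp G$, then $q_2>0$.
\item[(iii)] If $G\in\cG$, then the departure process is regular and \eqref{density} is smooth on $C_n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\sigma\ge0$ be any function of $(A_j)_{j\le0}$ and of service times. On $\{U_k\le\sigma<U_{k+1}\}$, the vector $(U_{k+1}-\sigma,\dots,U_n-\sigma)$ has the density
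\begin{equation}\label{cond}
y\mapsto\E\big[f^{(k)}_{n-k}(\sigma-U_k+y_1,\,y_2-y_1,\dots,y_{n-k}-y_{n-k-1});\ U_k\le\sigma\big],
\end{equation}
where $f^{(k)}_{n-k}$ is the density of $(A_{k+1},\dots,A_n)$ given $\cF_k$. This is smooth by (R1), which gives (I1).

Choose $\delta>0$ with $G(2\delta)<1$. If $S_{-n+1},\dots,S_0>2\delta$ and $U_n-U_{-n}\le2n\delta$, then $a_n=0$. Also, $a_k>0$ and $a_n\le L$ imply $U_n-U_k\le L$. Thus (R3) gives (I2).

(ii) Conditioning on $\cF_0$ and $T_0$ and using Fatou's lemma,
\[
q_2\ge\E\int_0^{T_0}f_3(x,T_0-x,0)\,dx .
\]
By (R2) there is $\eta>0$ such that $f_3>0$ on $[0,\eta]^3$ with positive probability. So it suffices to show $\bP(T_0<\eta\mid\cF_0)>0$ a.s. Since $T_{-m}\to-\infty$, a.s.\ there is an $m$ with $\bP(T_{-m}\le0\mid\cF_0)>0$. On the event $\{T_{-m}\le0\}$ we have $T_0\le S_{-m+1}+\dots+S_0$. This sum is independent of $(T_{-m},\cF_0)$ and is below $\eta$ with positive probability.

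(iii) Formula \eqref{density} also holds conditionally on $\mathcal H=\sigma(A_j,S_j:j\le0)$. Fix $\tau\ge0$ and consider $\tau\le t_1\le\dots\le t_n\le\tau+L$. Split the expectation according to the number $k$ of $a_1,\dots,a_n$ not exceeding $\tau$. For the remaining arrivals insert the conditional density from \eqref{cond}, with $\sigma=T_0+\tau$. Then split the resulting integral according to which of $(\tau,t_1],(t_1,t_2],\dots,(t_{n-1},t_n]$ contains each arrival, and map these intervals affinely to $(0,1]$.

Every piece is now the integral over a fixed polytope of a function that is smooth in $t$. Each derivative is bounded by a constant independent of $\tau$, times one plus a finite sum of suprema as in (R1). Hence the departures satisfy (R1) conditionally on $\mathcal H$, and so also conditionally on the smaller field $\sigma(D_j:j\le0)$.

Condition (R2) follows from $p(0,0,0)=g(0)^3\bP(a_3=0)$. Condition (R3) follows from $\bP(d_n\le\delta n)\ge\bP(a_n=0)G(\delta)^n$ and $\bP(d_n\le L)\le(L\sup g)^n/n!$.
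\end{proof}

\section{Identification of a single station}\label{station}

\subsection{Recovering the arrivals}

We first show that nothing more remains to be identified once the service law is known. We use Titchmarsh's convolution theorem in the following form: for finite signed measures on $[0,\infty)$, the left endpoints of the supports add under convolution. This follows by truncation from \citet[Theorem 4.3.3]{Hoermander}.

\begin{lemma}\label{inject}
Fix $G$ with $0\in\supp G$. Then the law of the output determines the law of the input. For a stationary station, the law of $(D_n)$ determines the law of $(A_n)$.
\end{lemma}

\begin{proof}
Let $X_k=(d_1,\dots,d_k,\,a_{k+1}\vee d_k,\dots,a_n\vee d_k)$. Then $X_n$ is the output and $X_0$ the input, so it suffices to recover the law of $X_{k-1}$ from that of $X_k$. Put $a_i^*=a_i\vee d_{k-1}$. For a Borel set $B$ and $t_{k+1}\le\dots\le t_n\le t_{n+1}=\infty$ let
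\[
\nu(dy)=\bP\big((d_1,\dots,d_{k-1})\in B,\ a_k^*\in dy,\ a_i^*\le t_i\text{ for }k<i\le n\big).
\]
For $x<t_{k+1}$,
\[
(\nu*G)([0,x])=\bP\big((d_1,\dots,d_{k-1})\in B,\ d_k\le x,\ a_i\vee d_k\le t_i\text{ for }k<i\le n\big),
\]
which is known. By Titchmarsh's theorem, $\nu$ is determined on $[0,t_{k+1})$. Since the $a_i^*$ are ordered, this determines the law of $X_{k-1}$.

In the stationary case $a_n-a_{n-1}=A_n$ for all large $n$ a.s. So the law of $(A_1,\dots,A_m)$ is the limit as $n\to\infty$ of the laws of $(a_{n+i}-a_{n+i-1})_{1\le i\le m}$.
\end{proof}

\subsection{Reduction to an exponential tilt}

Up to and including Proposition \ref{core} we consider two admissible inputs, with service laws $G$ and $\tilde G$, whose outputs have the same law. We assume $0\in\supp G$. A tilde refers to the second system. Let $d^{(j)}$ be the output produced by the input $(a_{j+i})_{i\ge1}$ and the services $(S_{j+i})_{i\ge1}$, with $d_0^{(j)}=0$. The next lemma shows how short gaps replace queue length marks.

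\begin{lemma}\label{zeros}
The limit $c=\lim_{\epsilon\downarrow0}\tilde G(\epsilon)/G(\epsilon)$ exists in $(0,\infty)$. For $j,k,n\ge0$ the measure
\[
\bP\big(a_j=0,\ (d^{(j)}_1,\dots,d^{(j)}_k)\in\cdot\,,\ a_{j+k+n}\le d^{(j)}_k\big)
\]
equals $c^{\,j+n}$ times the corresponding measure of the second system.
\end{lemma}

\begin{proof}
Let $N=j+k+n$. Let $E_\epsilon$ be the event that, among the gaps $d_i-d_{i-1}$ with $i\le N$, the first $j$ and the last $n$ are at most $\epsilon$. This forces the corresponding $j+n$ service times to be at most $\epsilon$. Conditioning on the latter event does not affect the input or the other service times, and under this conditioning
\[
\{a_j=0,\ a_N\le d_k^{(j)}\}\subset E_\epsilon\subset\{a_j\le j\epsilon,\ a_N\le d_k^{(j)}+N\epsilon\}.
\]
Moreover $0\le d_{j+i}-d_i^{(j)}\le j\epsilon$ on $E_\epsilon$. Hence the measure in the statement is the weak limit of $G(\epsilon)^{-j-n}\,\bP(E_\epsilon,(d_{j+1},\dots,d_{j+k})\in\cdot\,)$.

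Since $\tilde G(\epsilon)\ge\bP(d_1\le\epsilon)>0$, the same holds in the second system. The case $(j,k,n)=(1,0,0)$ gives $c=\bP(a_1=0)/\tilde\bP(a_1=0)$, and the general case follows.
\end{proof}

\begin{lemma}\label{tilt}
If $G\ne\tilde G$, then $\tilde G(dx)=ce^{-\theta x}G(dx)$ for some $\theta\ne0$.
\end{lemma}

\begin{proof}
Fix $k$ and $L$, and write $|x|=x_1+\dots+x_k$. On $\{|x|\le L\}$, the law of the first $k$ gaps restricted to the event $\{a_{k+n}\le d_k\}$ is
\[
h_n(|x|)\,G^{\otimes k}(dx)+R_n(dx),\qquad h_n(t)=\bP(a_k=0,\ a_{k+n}\le t)\ge\bP(a_{k+n}=0),
\]
where $R_n$ has mass at most $\bP(a_k>0,\,a_{k+n}\le L)$. Apply Lemma \ref{zeros} with $j=0$ and divide by $c^n\tilde h_n(|x|)$. By (I2) both remainders then tend to zero in total variation. Functions of $|x|$ form a closed subspace of $L^1(G^{\otimes k})$, and $L$ is arbitrary, so
\[
\tilde G^{\otimes k}(dx)=\rho_k(|x|)\,G^{\otimes k}(dx)
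\]
for a Borel function $\rho_k$. By symmetry $G$ and $\tilde G$ are equivalent, and $\varphi=d\tilde G/dG$ satisfies
\begin{equation}\label{cauchy}
\varphi(x_1)\cdots\varphi(x_k)=\rho_k(|x|)\qquad G^{\otimes k}\text{-a.e.}
\end{equation}

The law of $d_1$ is the sum of $\bP(a_1=0)G$ and the convolution of $G$ with the density of $a_1$ on $(0,\infty)$. Comparing the two systems, we see that $\tilde G-cG$ has a right-continuous Lebesgue density. This density is not zero, because $G\ne\tilde G$, so it has a constant strict sign on some bounded open interval $J$. On $J$, Lebesgue measure is therefore absolutely continuous with respect to $G$, and $\varphi-c$ has one sign Lebesgue-a.e.

Thus one of $\varphi$ and $1/\varphi$, call it $\psi$, is essentially bounded on $J$. By \eqref{cauchy} with $k=2$ we have $\psi'\otimes\psi=\psi\otimes\psi'$ as distributions on $J^2$. Hence $\varphi(x)=Ce^{-\theta x}$ for Lebesgue-a.e.\ $x\in J$, with some $C>0$ and $\theta\in\R$.

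Now use \eqref{cauchy} with $k$ variables in $J$ and one further variable $y$. For $G$-a.e.\ $y$, the function $\rho_{k+1}(t)e^{\theta t}$ equals $C^k\varphi(y)e^{\theta y}$ for Lebesgue-a.e.\ $t\in y+kJ$. Any two of these intervals overlap when $k$ is large. So $\varphi(y)e^{\theta y}$ is $G$-a.e.\ constant, and the constant is $c$ by Lemma \ref{zeros}. Finally $\theta\neq0$ because $G\ne\tilde G$.
\end{proof}

No regularity of $G$ has been assumed. We show next that a nontrivial tilt forces it. Put
\[
H(t)=\bP(a_1=0,\ a_2\le t),\qquad \tilde H(t)=c^2\,\tilde\bP(a_1=0,\ a_2\le t).
\]
These functions are smooth on $[0,\infty)$, and $H(0)=\tilde H(0)>0$ by Lemma \ref{zeros}.

\begin{lemma}\label{smooth}
If $G\neq\tilde G$, then $G$ has a smooth density $g$ on $[0,\infty)$ with $g(0)>0$.
\end{lemma}

\begin{proof}
Lemma \ref{zeros} with $(j,k,n)=(1,1,0)$ and Lemma \ref{tilt} give
\[
H(0)(1-e^{-\theta x})\,G(dx)=\Big[\int_{(0,x]}\big(\tilde H'(x-y)e^{-\theta y}-H'(x-y)\big)G(dy)\Big]dx .
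\]
So $G$ has a density $g$, continuous on $(0,\infty)$, which satisfies
\begin{equation}\label{volterra}
xg(x)=\int_0^x\kappa(x,y)g(y)\,dy,\qquad \alpha:=\kappa(0,0)=\frac{\tilde H'(0)-H'(0)}{\theta H(0)},
\end{equation}
with $\kappa$ smooth on $\{0\le y\le x\}$. Hence $(\log G)'(x)=\alpha/x+O(1)$ near $0$. It follows that $G(x)\sim Cx^\alpha$ with $C>0$. Since $G(0+)=0$, we have $\alpha>0$ and $g(x)\sim\alpha Cx^{\alpha-1}$.

By (I1), $\bP(d_1\le x,\,a_2\le d_1)=\int_0^xH\,dG+O(x^2G(x))$. Lemma \ref{zeros} with $(j,k,n)=(0,1,1)$ therefore gives
\[
\int_0^x\big(\tilde H(y)e^{-\theta y}-H(y)\big)g(y)\,dy=O(x^{\alpha+2}).
\]
The bracket equals $\theta H(0)(\alpha-1)y+O(y^2)$, so $\alpha=1$. Thus $g$ is continuous on $[0,\infty)$ and $g(0)>0$. Differentiating \eqref{volterra},
\[
g'(x)=\frac{\kappa(x,x)-1}{x}\,g(x)+\int_0^1(\partial_1\kappa)(x,xu)\,g(xu)\,du .
\]
The coefficients are smooth, so $g\in C^m[0,\infty)$ implies $g\in C^{m+1}[0,\infty)$.
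\end{proof}

\subsection{Removing the tilt}

For a smooth density $g$ define
\[
W=g(0)g'-g'(0)g .
\]
Then $W(0)=0$. If $g(0)>0$, then $W$ vanishes identically exactly when $g$ is exponential. This function appears when two departures collide.

\begin{lemma}\label{face}
Let $t_0<t$, and let $X\le Y$, $Z$ and $M$ be random variables such that $M$ is bounded and $Z\le t_0$ on $\{M\ne0\}$. Put $b=X\vee Z$. Suppose that
\[
\bP(t-\epsilon<Y\le t)=O(\epsilon),\qquad \bP(t-\epsilon<X\le Y\le t)=O(\epsilon^2),
\]
and that either $b$ is bounded below or $g,g',g''$ are bounded. Then the left derivative of
\[
s\mapsto\E\big[M\,g(s-b)\,g(t-(Y\vee s))\big]
\]
at $s=t$ is $\E[M\,W(t-b);\,Y\le t]$.
\end{lemma}

\begin{proof}
Let $s=t-\epsilon>t_0$. Only the event $\{M\neq 0,\,Y\le t\}$ contributes, and on it $b\le s$ outside a set of probability $O(\epsilon^2)$. Where $b\le s$, the product of the two densities is
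\[
g(t-b-\epsilon)g(\epsilon)+O(\epsilon)\one_{\{Y>s\}}
=g(t-b)g(0)-\epsilon W(t-b)+O(\epsilon^2)+O(\epsilon)\one_{\{Y>s\}} .
\]
Taking expectations proves the claim.
\end{proof}

Call a law \emph{exceptional} if it has a density that is smooth on all of $[0,\infty)$ and coincides on some initial interval with $Ce^{\beta x}$, where $C>0$ and $\beta\ge0$. No member of $\cG$ is exceptional. Neither is any gamma, Weibull, lognormal, phase-type or uniform law.

\begin{proposition}\label{core}
Suppose that $q_2>0$ for at least one of the two inputs. If $G\ne\tilde G$, then both laws are exponential or both are exceptional.
\end{proposition}

\begin{proof}
By Lemmas \ref{tilt} and \ref{smooth}, $\tilde g(x)=ce^{-\theta x}g(x)$ with $g$ smooth and $g(0)>0$. By symmetry we may assume $\theta>0$. Put $\mu=-g'(0)/g(0)$. Then $\tilde\mu=\mu+\theta$ and $\tilde W(x)=c^2e^{-\theta x}W(x)$. By (I1) the density \eqref{density} is continuous on $C_n$, so it agrees in the two systems at every point.

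\emph{Case 1: $W$ does not vanish identically on any interval $[0,\epsilon]$.} Take $n=3$, and include a factor $c^3$ in the definition of $\tilde q_2$ and $\tilde q_3$. As $t\downarrow0$,
\begin{align*}
\frac{p(t,t,t)-p(0,t,t)}{g(0)^2}
&=\E[g(t-a_1);\,a_1>0,\,a_3\le t]+\E[g(t)-g(t-a_2);\,a_1=0,\,a_3\le t]\\
&=g(0)(q_3-\mu q_2)\,t^3/6+O(t^4).
\end{align*}
Consequently
\begin{equation}\label{first}
q_3-\mu q_2=\tilde q_3-\tilde\mu\tilde q_2 .
\end{equation}

Near $0$ write $W=g(0)gw$, where $w=g'/g+\mu$. The function $w$ is the same in both systems. By Lemma \ref{face},
\begin{align*}
(\partial_1p)(t,t,t)-w(t)p(t,t,t)&=g(0)^2\,\E\big[g(t-a_1)\big(w(t-a_1)-w(t)\big);\,a_3\le t\big],\\
(\partial_2p)(0,t,t)-w(t)p(0,t,t)&=g(0)^2\,\E\big[g(t-a_2)\big(w(t-a_2)-w(t)\big);\,a_1=0,\,a_3\le t\big].
\end{align*}
The event $\{a_1=0\}$ contributes nothing to the first line, and $\{a_2=0\}$ contributes nothing to the second. So the right-hand sides have the form
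\[
\frac{g(0)^3}{(m-1)!}\int_0^t\big(q_m+O(t)\big)s^{m-1}\big(w(s)-w(t)\big)\,ds
\]
with $m=3$ and $m=2$, respectively. Put $\bar w(t)=\max_{[0,t]}|w|>0$. Comparing the two systems gives
\begin{equation}\label{second}
(q_m-\tilde q_m)\int_0^ts^{m-1}\big(w(s)-w(t)\big)\,ds=O\big(t^{m+1}\bar w(t)\big),\qquad m=2,3 .
\end{equation}
Since $\bar w(t)=O(t)$, there are arbitrarily small $t$ with $\bar w(t/2)\le\frac34\bar w(t)$. Decreasing $t$ to a point where the maximum is attained, we may also assume $|w(t)|=\bar w(t)$. For such $t$ the integrand in \eqref{second} has one sign, and the integral has modulus at least $\bar w(t)(t/2)^m/(4m)$. Hence $q_2=\tilde q_2>0$ and $q_3=\tilde q_3$. Now \eqref{first} gives $\theta q_2=0$, a contradiction.

\emph{Case 2: $x_0=\sup\{x:W=0\text{ on }[0,x]\}$ is positive.} Then $g(x)=g(0)e^{-\mu x}$ for $0\le x\le x_0$. If $x_0=\infty$, both laws are exponential. Otherwise take $n=2$. By Lemma \ref{face}, as $t\downarrow x_0$,
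\[
(\partial_1p)(t,t)=\E[W(t-a_1);\,a_2\le t]=W(t)H(t)+O\Big(\int_{x_0}^t|W|\Big).
\]
In the second system the main term is $e^{-\theta t}W(t)\tilde H(t)$. Let $t\downarrow x_0$ along points with $|W(t)|=\max_{[0,t]}|W|>0$. This yields $\tilde H(x_0)=e^{\theta x_0}H(x_0)$.

For $t\le x_0$ let
\[
v(t)=p(0,t)/g(0)^2=\E[e^{-\mu(t-a_2)};\,a_1=0,\,a_2\le t].
\]
Then $H(t)=v(t)+\mu\int_0^tv$, and likewise $\tilde H(t)=v(t)+\tilde\mu\int_0^tv$. Therefore
\[
\int_0^{x_0}v(t)\,dt=\frac{\tilde H(x_0)-H(x_0)}{\theta}=H(x_0)\int_0^{x_0}e^{\theta t}\,dt .
\]
If $\tilde\mu>0$, then $v(t)\le H(x_0)\max(1,e^{-\mu t})<H(x_0)e^{\theta t}$ on $(0,x_0]$, which contradicts this identity. So $\mu<\tilde\mu\le0$, and both laws are exceptional.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{single}
Let two stable stations with regular arrival processes and service laws $G$ and $\tilde G$ have stationary departure processes with the same law. Suppose that $0\in\supp G$ and that $G$ is neither exponential nor exceptional. Then $\tilde G=G$, and the two arrival processes have the same law.
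\end{theorem}

\begin{proof}
By Lemma \ref{regular} both inputs are admissible and $q_2>0$. Apply Proposition \ref{core} and then Lemma \ref{inject}.
\end{proof}

Under these assumptions the observations \eqref{O} determine the traffic intensity, the waiting time distribution and the law of the marked departure process.

\begin{remark}
The service law in Theorem \ref{single} may be discrete, singular or heavy-tailed. Exponential laws must be excluded, by Burke's theorem. Lemma \ref{inject} fails without the support condition: if $S_n\ge s_0>0$, then a preceding station with constant service time $s_0$ merely delays all departures by $s_0$, cf.\ \citet{Friedman}. We do not know whether exceptional laws give actual counterexamples.
\end{remark}

\section{Identification of a tandem line}\label{tandem}

A \emph{line} is a tuple $\bG=(G_0,G_1,\dots,G_K)$ of laws in $\cG$, with $K\ge0$, in which $G_1,\dots,G_K$ have smaller means than $G_0$. Customers arrive according to a renewal process with law $G_0$ and visit stations $1,\dots,K$ in this order. All interarrival and service times are independent. We regard the source as member $0$ of the line, a server in front of which all customers have been waiting since time $-\infty$. Its input is $a\equiv0$. By Lemma \ref{regular} the stream leaving each member is regular.

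Two operations are known to preserve the law of the stationary output:
\begin{itemize}
\item[(B)] if $G_0$ is exponential, inserting or deleting a stable exponential station in position $1$;
\item[(W)] interchanging two adjacent exponential stations.
\end{itemize}
For (B), \citet{Burke} shows that the output of a stationary $M/M/1$ queue is Poisson with the arrival rate. For (W), \citet{Weber} shows that, for any arrival process, the law of the output of initially empty exponential stations in series does not depend on their order. The stationary version follows by opening the system in the remote past. Call two lines \emph{equivalent} if they are connected by finitely many of these operations.

\subsection{The exponential stations at the exit}

Section \ref{station} allows us to remove a non-exponential last station. A block of exponential stations needs a different argument, because its rates can only be recovered as a multiset.

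Suppose that some member of $\bG$ is not exponential, and let $G_{K-r}$ be the last such member. Let $g_l$ be the density of $G_{K-l}$, so that $g_l(x)=\mu_le^{-\mu_lx}$ for $l<r$. Write $g=g_r$ and
\[
P_l(z)=\prod_{0\le j<l}(z+\mu_j),\qquad 0\le l\le r .
\]
Let $T_i^l$ be the time at which customer $i$ leaves member $K-l$, with $T_i^{r+1}=-\infty$ if $r=K$. We place the time origin at $T_0^0$. For $k=(k_1,\dots,k_6)$ with $0\le k_1\le\dots\le k_6\le r$, let $p_k$ be the density of $(T_1^{k_1},\dots,T_6^{k_6})$ on the interior of $C_6$. Only $p=p_{(0,\dots,0)}$ is observable. We have
\begin{equation}\label{stair}
p_k(t)=\E\prod_{i=1}^6g_{k_i}(t_i-b_i),\qquad
b_i=\begin{cases}T_i^{k_i+1}\vee t_{i-1}&\text{if }i>1\text{ and }k_{i-1}=k_i,\\[2pt]
T_i^{k_i+1}\vee T_{i-1}^{k_i}&\text{otherwise.}\end{cases}
\end{equation}
Indeed, the six service times ending at $T_1^{k_1},\dots,T_6^{k_6}$ are independent of all random variables occurring in the $b_i$. The right-hand side is continuous in the interior of $C_6$, because the $T_i^l$ have no atoms in $(0,\infty)$. Below, $\doteq$ denotes equality up to a positive constant factor.

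\begin{lemma}\label{invert}
We have $p_k\doteq\prod_iP_{k_i}(\partial_i)\,p$. In particular $p_k$ extends smoothly to $C_6$. If $k_i=k_{i+1}=l$, then on the relative interior of the face $\{t_i=t_{i+1}\}$,
\begin{equation}\label{faceformula}
\partial_ip_k=\begin{cases}0&\text{if }l<r,\\[2pt]
\E\big[W(t_i-b_i)\prod_{j\ne i,i+1}g_{k_j}(t_j-b_j);\ T_{i+1}^{r+1}\le t_i\big]&\text{if }l=r.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Suppose $k_i=l<r$ and either $i=6$ or $k_i<k_{i+1}$. Then $t_i$ occurs in only one factor of \eqref{stair}, and $(\partial+\mu_l)g_l=\mu_l\delta_0$ as distributions. So $\mu_l^{-1}(\partial_i+\mu_l)p_k$ is the law of the vector in which $T_i^l$ is replaced by $T_i^{l+1}\vee T_{i-1}^l$. Now $T_{i-1}^l$ is at most the preceding coordinate $T_{i-1}^{k_{i-1}}$, or at most $0$ if $i=1$. On the interior of $C_6$ we may therefore replace the maximum by $T_i^{l+1}$. Thus the operator raises $k_i$ by one. Raising first $k_6$, then $k_5$, and so on, proves the first claim.

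Formula \eqref{faceformula} is Lemma \ref{face} with $X=T_i^{l+1}$, $Y=T_{i+1}^{l+1}$ and $M$ the product of the other four factors. The probability bounds hold by Lemma \ref{regular}(i). On $\{M\ne0\}$, the second term in the maximum defining $b_i$ is at most $t_{i-1}$, where $t_0=0$.
\end{proof}

\begin{proposition}\label{block}
The density $p$ determines whether all members of the line are exponential. If they are not, it determines $r$ and the polynomial $P_r$.
\end{proposition}

\begin{proof}
For a smooth function $f$, let $B_i^lf$ be the restriction of $\partial_i(\partial_i\partial_{i+1})^lf$ to the face $\{t_i=t_{i+1}\}$. These operators do not involve the unknown rates. The derivatives $\partial_i+\partial_{i+1}$ and $\partial_j$, $j\ne i,i+1$, are tangential to the face. Moreover, $P_l(\partial_i)P_l(\partial_{i+1})$ is a monic polynomial of degree $l$ in $\partial_i\partial_{i+1}$ with tangential coefficients. Therefore
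\begin{equation}\label{monic}
B_i^0f=\dots=B_i^{l-1}f=0\quad\Longrightarrow\quad B_i^lf=\partial_iP_l(\partial_i)P_l(\partial_{i+1})f\big|_{t_i=t_{i+1}} .
\end{equation}

\emph{Step 1: the number of exponential stations.} By the definition of $\cG$, the function $W$ has a constant strict sign on some interval $(0,\eta)$. Let $0<t_1<u<s<t<\eta$. Apply \eqref{faceformula} with $i=5$, and then Lemma \ref{face} to customers $2$ and $3$. This gives
\begin{equation}\label{psi}
\begin{split}
\Psi(s)&:=\partial_2\partial_5\,p_{(r,\dots,r)}(t_1,u,u,s,t,t)\\
&\phantom{:}=\E\big[g(t_1-b_1)W(u-b_2)g(s-b_4)W(t-b_5);\ T_3^{r+1}\le u,\ T_6^{r+1}\le t\big]>0 .
\end{split}
\end{equation}
To see the positivity, note that $b_2\in[t_1,u]$ and $b_5\in[s,t]$ on the indicated event, so the integrand is nonnegative. It is positive on $\{T_6^{r+1}\le0\}$, which has positive probability by (I2).

Use Lemma \ref{invert} with $k=(0,0,0,0,l,l)$ and \eqref{monic}, successively for $l=0,\dots,r$. We obtain $B_5^lp=0$ for $l<r$, and $h:=B_5^rp$ satisfies
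\begin{equation}\label{h}
\prod_{i=1}^4P_{k_i}(\partial_i)\,h\doteq\partial_5\,p_{(k_1,\dots,k_4,r,r)}\big|_{t_5=t_6},\qquad 0\le k_1\le\dots\le k_4\le r.
\end{equation}
By \eqref{psi}, $h$ is not identically zero. So $r$ is the least $l$ with $B_5^lp\not\equiv0$. If instead all members are exponential, the output is Poisson. Then $p$ depends only on $t_6$, and all $B_5^lp$ vanish.

\emph{Step 2: initial conditions at a triple collision.} From \eqref{h} with $(k_1,\dots,k_4)=(0,0,l,l)$ we get in the same way that
\begin{equation}\label{B3}
B_3^lh=0\qquad(l<r).
\end{equation}
We claim that for $0\le l\le r$,
\begin{equation}\label{ode}
P_l(\partial_4)B_2^lh\doteq\partial_2\partial_5\,p_{(0,l,l,l,r,r)}\big|_{t_2=t_3,\,t_5=t_6},
\qquad \partial_4^{\,j}B_2^lh\big|_{t_4=t_3}=0\quad(0\le j<l).
\end{equation}
If $l<r$, the right-hand side of the differential equation vanishes by \eqref{faceformula}, so \eqref{ode} implies $B_2^lh=0$. Arguing by induction, we may thus assume $B_2^0h=\dots=B_2^{l-1}h=0$. The differential equation then follows from \eqref{monic} and \eqref{h}.

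For the initial conditions consider the operator
\[
Q=\partial_2^2\partial_3\,(\partial_2\partial_3+\partial_2\partial_4+\partial_3\partial_4)^{l-1-j}\,(\partial_2\partial_3\partial_4)^j .
\]
It is $\partial_3$ times a polynomial of degree $l-1$ in $\partial_3\partial_4$, with coefficients that are polynomials in $\partial_2$ and $\partial_3+\partial_4$. By \eqref{B3}, $Qh=0$ on $\{t_3=t_4\}$. The operator is also $\partial_2$ times a polynomial of degree $l$ in $\partial_2\partial_3$, with coefficients that are polynomials in $\partial_2+\partial_3$ and $\partial_4$, and with leading coefficient $\partial_4^{\,j}$. Hence $Qh=\partial_4^{\,j}B_2^lh$ on $\{t_2=t_3\}$. Comparing on the intersection of the two faces proves \eqref{ode}.

\emph{Step 3: the rates.} Suppose a second line has the same $p$. By Step 1 it has the same $r$ and the same $h$. Let $\tilde P_r$ be its polynomial, and assume $r\ge1$. By \eqref{h} with $(k_1,\dots,k_4)=(0,0,0,r)$ and by \eqref{faceformula},
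\[
|P_r(\partial_4)h|\le C\max_{[0,\,t_5-t_4]}|W| .
\]
Since $W(0)=0$, we have $P_r(\partial_4)h=0$ on $\{t_4=t_5\}$. The same is true for $\tilde P_r$. So $R=\tilde P_r-P_r$, which has degree less than $r$, satisfies $R(\partial_4)h=0$ on $\{t_4=t_5\}$. This identity may be differentiated in $t_1,t_2,t_3$.

Fix $0<t_1<u<t<\eta$. For $s\in[u,t]$ let $\pi(s)$ be the value of $P_r(\partial_1)B_2^rh$ at $(t_1,u,u,s,t,t)$. We have just shown that $(R(\partial)\pi)(t)=0$. By \eqref{ode} and Lemma \ref{invert}, $P_r(\partial)\pi\doteq\Psi$ and $\pi^{(j)}(u)=0$ for $j<r$. Solving this initial value problem gives
\[
0=(R(\partial)\pi)(t)\doteq\int_u^t\gamma(t-s)\Psi(s)\,ds,
\]
where $\gamma$ is the exponential polynomial with Laplace transform $R/P_r$. If $R\ne0$, then $\gamma$ has a constant strict sign on some interval $(0,\eta')$. Taking $t<\eta'$ contradicts \eqref{psi}. Hence $\tilde P_r=P_r$.
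\end{proof}

\subsection{Classification of lines with the same output}

The second main result now follows by removing stations from the exit backwards.

\begin{theorem}\label{line}
Two lines, possibly of different lengths, have stationary departure processes with the same law if and only if they are equivalent.
\end{theorem}

\begin{proof}
Sufficiency was noted above. For necessity we use induction on the total number of stations in the two lines. By Proposition \ref{block}, if all members of one line are exponential, then so are those of the other. The arrival rates agree, so the lines are equivalent by (B).

Otherwise both lines end with the same number $r$ of exponential stations and the same multiset of rates. If $r\ge1$, we use (W) to make the last stations equal.

If $r=0$, both lines end with a non-exponential member. If both of these members are sources, the lines coincide. Otherwise at least one is a station, and its input has $q_2>0$. By Proposition \ref{core} the two last members have the same law, and by Lemma \ref{inject} so do their inputs. The input of a station tends to infinity, whereas that of a source is zero. Hence both members are stations.

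In all remaining cases the lines thus end with the same station. By Lemma \ref{inject}, the lines obtained by removing it have the same output law, so they are equivalent by induction. Appending a station preserves equivalence.
\end{proof}

Thus the observations \eqref{O} always determine the interarrival law and the non-exponential service laws in their correct order. They also determine the rates in each block of exponential stations, except for a block directly behind a Poisson source. Since (B) is unavailable for other sources, we obtain a converse of Weber's theorem that needs only one arrival process.

\begin{corollary}
Suppose that two finite sequences of stations with service laws in $\cG$ are stable and have the same stationary output law for one non-Poisson renewal arrival process with law in $\cG$. Then they differ only by interchanges of adjacent exponential stations.
\end{corollary}

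\section{Inference}\label{inference}

We finally show that a Bayesian observer at the exit learns the whole line. Let $\Theta$ be a set of lines of bounded length that is compact for componentwise weak convergence, lines of different lengths being separated. Assume that for some $s>0$
\begin{equation}\label{M}
\sup_{\bG\in\Theta}\max_k\int e^{sx}\,G_k(dx)<\infty.\tag{M}
\end{equation}

\begin{example}
Fix $C,\delta>0$. Take all lines with at most $C$ stations and traffic intensities at most $1-\delta$ whose densities satisfy $C^{-1}e^{-Cx}\le g(x)\le Ce^{-x/C}$ and extend holomorphically, with modulus at most $C$, to the $\delta$-neighbourhood of $[0,\infty)$. By Montel's theorem this set is compact. For large $C$ and small $\delta$ it is infinite-dimensional and contains lines with exponential stations.
\end{example}

In this section the line is opened empty at time $0$, and the data $D_{[1:n]}$ are the first $n$ gaps at its exit. For a bounded Lipschitz function $\phi$ on $\R^m$ put
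\[
\bar\phi_n=\frac1n\sum_{i=0}^{n-m}\phi(D_{i+1},\dots,D_{i+m}),
\]
and let $\phi(\bG)$ be the expectation of $\phi(D_1,\dots,D_m)$ in the stationary line. The following lemma provides tests. It uses the well-known $\ell^1$ contraction property of the queueing map, cf.\ \citet{Chang}.

\begin{lemma}\label{test}
For $\bG\in\Theta$ and $\epsilon>0$ there are a neighbourhood $\mathcal V$ of $\bG$ in $\Theta$ and $\beta>0$ such that, for all large $n$,
\[
\sup_{\bG'\in\mathcal V}\bP_{\bG'}\big(|\bar\phi_n-\phi(\bG)|>\epsilon\big)\le e^{-\beta n}.
\]
\end{lemma}

\begin{proof}
At one station the sojourn times and departure gaps satisfy $V_i=(V_{i-1}-A_i)^++S_i$ and $D_i=(A_i-V_{i-1})^++S_i$. For two systems with the same service times it follows that
\begin{equation}\label{contract}
|D_i-\hat D_i|+|V_i-\hat V_i|\le|V_{i-1}-\hat V_{i-1}|+|A_i-\hat A_i| .
\end{equation}
Summing over customers and stations, we see that the empty and the stationary line have outputs at finite $\ell^1$ distance. Hence $\bar\phi_n\to\phi(\bG)$ a.s.\ under $\bG$.

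Next compare the line with a copy in which the variables $\hat V$ of all stations are reset to $0$ after every $N$ customers. The blocks of this copy are i.i.d. Let $Y_j$ be the total sojourn time of the last customer of block $j$, and let $Z_j$ be the sum of $\phi$ over the windows inside that block. By \eqref{contract}, $\sum_{i\le n}|D_i-\hat D_i|\le\sum_{j\le n/N}Y_j$ at the exit. Therefore
\begin{equation}\label{blocks}
\Big|n\bar\phi_n-\sum_{j\le n/N}Z_j\Big|\le C\sum_{j\le n/N}(Y_j+1)+CN,
\end{equation}
with $C$ depending only on $\phi$. In particular $|\phi(\bG)-\E_{\bG}Z_1/N|\le C(\E_{\bG}Y_1+1)/N$.

The right-hand side tends to $0$ as $N\to\infty$. Indeed, $Y_1$ is stochastically smaller than the stationary sojourn time, and $Y_1/N$ is uniformly integrable because $Y_1$ is at most the total service time of the block. Fix $N$ such that $C(\E_{\bG}Y_1+1)/N<\epsilon/4$.

The variables $Y_1$ and $Z_1$ are continuous functions, of at most linear growth, of finitely many interarrival and service times. By \eqref{M} they have uniformly bounded exponential moments, and their expectations are continuous on $\Theta$. So on a neighbourhood of $\bG$ both $C(\E_{\bG'}Y_1+1)/N$ and $|\phi(\bG)-\E_{\bG'}Z_1/N|$ stay below $\epsilon/4$. Bernstein's inequality for the two sums in \eqref{blocks} completes the proof.
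\end{proof}

For lines of equal length write $\mathrm{KL}(\bG^*,\bG)=\sum_k\int\log(dG_k^*/dG_k)\,dG_k^*$, and set $\mathrm{KL}=\infty$ otherwise. The support condition below involves only the individual interarrival and service laws, and not the likelihood of the departures.

\begin{theorem}\label{posterior}
Let $\Pi$ be a prior on $\Theta$, and let $\bG^*\in\Theta$ satisfy $\Pi(\mathrm{KL}(\bG^*,\cdot)<\epsilon)>0$ for all $\epsilon>0$. Then for every open set $\mathcal U\subset\Theta$ that contains all lines of $\Theta$ equivalent to $\bG^*$,
\[
\Pi(\mathcal U\mid D_{[1:n]})\stackrel{n\to\infty}{\longrightarrow}1\qquad\bP_{\bG^*}\text{-a.s.}
\]
\end{theorem}

\begin{proof}
We follow the scheme of \citet{Schwartz}. Let $\ell_n(\bG)$ be the likelihood ratio of the data under $\bG$ relative to $\bG^*$.

By Theorem \ref{line}, for each $\bG\notin\mathcal U$ there are $\phi$ and $\epsilon>0$ with $|\phi(\bG)-\phi(\bG^*)|>2\epsilon$. Cover the compact set $\Theta\setminus\mathcal U$ by finitely many of the corresponding neighbourhoods from Lemma \ref{test}. Let $E_n$ be the event that $|\bar\phi_n-\phi(\bG^*)|\le\epsilon$ for each of the finitely many pairs $(\phi,\epsilon)$ involved. Under $\bG^*$, a.s.\ $E_n$ holds for all large $n$. Moreover, for some $\beta>0$ and all large $n$,
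\[
\E_{\bG^*}\Big[\one_{E_n}\int_{\Theta\setminus\mathcal U}\ell_n\,d\Pi\Big]\le\sup_{\bG\notin\mathcal U}\bP_{\bG}(E_n)\le e^{-3\beta n}.
\]
By Markov's inequality and the Borel--Cantelli lemma, a.s.\ $\int_{\Theta\setminus\mathcal U}\ell_n\,d\Pi\le e^{-2\beta n}$ for all large $n$.

For the denominator, let $R_n$ be the likelihood ratio of all interarrival and service times of the first $n$ customers, integrated with respect to $\Pi$ over $\{\mathrm{KL}(\bG^*,\cdot)<\beta\}$. The strong law of large numbers, Fubini's theorem and Fatou's lemma give $e^{\beta n}R_n\to\infty$ a.s. So the events $F_m=\{R_n\ge e^{-\beta n}\text{ for all }n\ge m\}$ increase to an event of probability one. The data are a function of these interarrival and service times, and hence for $n\ge m$
\[
\int_\Theta\ell_n\,d\Pi\ge\E_{\bG^*}[R_n\mid D_{[1:n]}]\ge e^{-\beta n}\,\bP_{\bG^*}(F_m\mid D_{[1:n]}).
\]
By martingale convergence the last probability tends to $\bP_{\bG^*}(F_m\mid D_{[1:\infty]})$, which increases to $1$ a.s.\ as $m\to\infty$. Thus a.s.\ $\int_\Theta\ell_n\,d\Pi\ge e^{-\beta n}/2$ for all large $n$. The posterior mass of $\Theta\setminus\mathcal U$ is then at most $2e^{-\beta n}$.
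\end{proof}

\begin{remark}
If no line in $\Theta$ has an exponential station, then the posterior concentrates on $\bG^*$ itself, including the number and the order of the stations. Our arguments give no rate of contraction. They also do not cover lines containing laws whose density vanishes at the origin, such as Erlang laws, although Theorem \ref{single} does cover such a service law at a station with regular arrivals.
\end{remark}

\end{document}
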